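# On the Blackout Margin of a Synchronization Scheme for Large Networks of Second-Order Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the gain condition in the synchronization scheme of Abdessameud, Polushin and Tayebi can be relaxed. Let all agents use the gains $k,\lambda>0$. Let $h_n$ be the supremum of the blackout bounds tolerated by all rooted networks with at most $n$ agents and normalized link weights at least $e^{-n}$. If $k\ge2\min(1,\sqrt\lambda)$, then $h_n=\infty$. For all other gains, $h_n=O(1/\log^2n)$. The diverging networks use a sufficiently small sampling period, and no packet is lost or reordered. We prove a matching lower bound whenever the local filter is strictly string stable. Hence $h_n=\Theta(1/\log^2n)$ on an open set of gains, which includes $\lambda=1$, $1<k<2$.

## 1 Introduction

Networks of robots and vehicles must often coordinate using sampled information that arrives late or not at all. For first-order agents on a rooted graph, bounded transmission delays do not prevent consensus [3, 4]. Second-order agents can overshoot, and the admissible delays may then depend on the gains and on the network.

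The scheme in [1] synchronizes second-order nonlinear agents on any rooted graph, with a prescribed final velocity. It requires the roots of $s^2+ks+\lambda$ to have real parts below $-(1+2h^*)$, where $h^*$ bounds the communication blackouts. For the related containment problem, in which leaders receive no information, it was shown in [2] that real roots suffice for every $h^*$. Both conditions are only sufficient.

Frequency-domain results suggest that much less damping might be enough. If the local filter has gain below one at all nonzero frequencies, then constant transmission delays cannot create an unstable mode, whatever their size and whatever the graph; see [5, 6]. Known fragility results concern other situations, such as delay-free high-order consensus with relative feedback [7] and agreement on periodic trajectories [8]. They do not tell us whether a small time-varying delay can destabilize a network that tolerates every constant delay.

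In this paper, we show that it can, and we find how large the network must be. For all gains whose filter has a sign-changing impulse response, blackouts of length $h$ destabilize a network of at most $\exp(C/\sqrt h)$ agents. If the filter is strictly string stable and the weights are not exponentially small, at least $\exp(c/\sqrt h)$ agents are needed. It follows that the exact topology-independent gain condition is the same for every $h^*>0$. To our knowledge, neither bound on the network size was known.

The exponent has the following explanation. The logarithm of a positive signal passed from agent to agent approximately solves a Hamilton–Jacobi equation, with the delays acting as a forcing of size $h$. This forcing can change the logarithmic slope by about $\sqrt h$ each time the number of agents doubles. The corresponding logarithmic acceleration of Lagrangian minimizers is due to Khanin, Khmelev and Sobolevskii [9], and we borrow their idea of geometric scales. Here we adapt it to sign-changing kernels, show that a critical slope produces an overshoot, and make a ring amplify that overshoot indefinitely.

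## 2 Background

### 2.1 Graph theory and notation

A directed graph is *rooted* at $r$ if every node can be reached from $r$. A link from $j$ to $i$ has a normalized weight $w_{ij}>0$, with $\sum_jw_{ij}=1$ whenever $i$ has incoming links. We set $w_{ij}=0$ for absent links and write $W=[w_{ij}]$.

Vector inequalities are componentwise, and $x^+=\max(x,0)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the gains.

### 2.2 Filters and a preliminary result

A *filter* is a stable real rational function $G$ of relative degree at least three, with $G(0)=1$ and $\bar t:=-G'(0)>0$. Its impulse response is $g$, and we write $Gu=g*u$. Fix $\alpha>0$ such that all poles lie in $\operatorname{Re}s<-\alpha$.

**Definition 1.** A filter is *strictly string stable* if $|G(\mathrm i\omega)|<1$ for $\omega\ne0$ and $2D:=(\log G)''(0)>0$.

Let $\mathcal K(b)$ be the convex cone of positive, locally Lipschitz functions with $|u'|\le bu$.

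**Lemma 1.** *If $G$ is strictly string stable, there is $b_0\in(0,\alpha)$ such that, for all $u\in\mathcal K(b_0)$ on $\mathbb R$ and all $m\ge1$,*
$$\tfrac12u\le Gu\le2u,\qquad G^mu\ge C^{-m}u,\tag{1}$$
$$|g^{*m}|*u\le C\,G^mu,\tag{2}$$
$$(\log G^mu)''\ge-C/m.\tag{3}$$

Inequality (3) is an analogue of the Li–Yau inequality [10]. The proof, in Appendix A, uses standard Fourier methods for convolution powers (cf. [11]). By (2), we can fix $b\in(0,b_0]$ with $G\mathcal K(b)\subset\mathcal K(b_0)$. By causality, (1) also holds on half-lines $(-\infty,t_1]$.

## 3 Problem Formulation

### 3.1 System model

As in [1], the agents obey $\dot p_i=v_i$, $\dot v_i=F_i(p_i,v_i,\mathsf u_i)$. The input $\mathsf u_i$ tracks a reference velocity $v_{r_i}$ with error $e_i=v_i-v_{r_i}$.

**Assumption 1.** The error $e_i$ is bounded. It tends to zero if $v_{r_i}$ and $\dot v_{r_i}$ are bounded.

### 3.2 Communication process

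Time-stamped packets are sent at integer multiples of a period $T>0$.

**Assumption 2.** On each link, at least one of any $l^*$ consecutive packets arrives with delay at most $\bar\tau$.

Let $\theta_{ij}(t)$ be the latest sending time among the packets that $i$ has received from $j$ by time $t$. Then
$$0\le t-\theta_{ij}(t)\le h^*:=l^*T+\bar\tau.\tag{4}$$
As usual for delay systems, the initial conditions include the data sent during $[-h^*,0]$.

### 3.3 Problem statement

The scheme of [1] sets $v_{r_i}=\eta_i+\bar v_i$, with
$$\begin{aligned}\dot\eta_i&=-k\eta_i-\lambda(p_i-\psi_i),\\ \dot\psi_i&=-\psi_i+\bar v_i+\sum_jw_{ij}\big[p_j(\theta_{ij})+\hat v_j(\theta_{ij})(t-\theta_{ij})\big].\end{aligned}\tag{5}$$
An agent without incoming links uses $\eta_i\equiv0$. The signals $\hat v_i$ and $\bar v_i$ are discrete and smoothed estimates of the desired velocity $v_d$. They evolve independently of the positions.

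Throughout, the graph is rooted, and it is rooted at a leader if there are leaders. By [1, Proposition 1], $\bar v_i$ and $\dot{\bar v}_i$ are bounded, and $\hat v_i$ and $\bar v_i$ converge to a common limit $v_c$. This limit equals $v_d$ if there are leaders. Estimates initialized at rest at $v_c$ stay there.

The network *synchronizes* if $p_i-p_j\to0$ and $v_i\to v_c$ for all initial conditions.

**Definition 2.** For common gains $k,\lambda$, the *blackout margin* $h_n$ is the supremum of the numbers $h\ge0$ with the following property. Every network with at most $n$ agents and link weights at least $e^{-n}$ synchronizes whenever Assumptions 1 and 2 hold with $h^*\le h$.

Our goal is to determine the order of $h_n$. The relevant filter is
$$G(s)=\frac{\lambda}{(s+1)(s^2+ks+\lambda)}.\tag{6}$$
Two conditions on the gains will appear:
$$k\ge2\min(1,\sqrt\lambda),\tag{7}$$
$$Q(\nu):=\nu^2+(1+k^2-2\lambda)\nu+\lambda^2+k^2-2\lambda>0\quad\text{for all }\nu\ge0.\tag{8}$$
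Since $|G(\mathrm i\omega)|^{-2}=1+\omega^2Q(\omega^2)/\lambda^2$, condition (8) is strict string stability.

## 4 Analysis of the Synchronization Scheme

### 4.1 Reduction to a linear network

Consider one coordinate of $q_i=p_i-v_ct$ and $\xi_i=\psi_i-v_ct$. Then
$$\dot q_i=\eta_i+d_i^1,\qquad\dot\eta_i=-k\eta_i-\lambda(q_i-\xi_i),\qquad\dot\xi_i=-\xi_i+y_i+d_i^2,\tag{9}$$
where $y_i(t)=\sum_jw_{ij}q_j(\theta_{ij}(t))$ and
$$d_i^1=e_i+\bar v_i-v_c,\qquad d_i^2=\bar v_i-v_c+\sum_jw_{ij}(\hat v_j(\theta_{ij})-v_c)(t-\theta_{ij}).$$
The transfer function from $y_i$ to $q_i$ is $G$. A root $r$ without incoming links also satisfies (9), with $\xi_r=q_r$, $w_{rr}=1$, $\theta_{rr}(t)=t$ and $d_r^2=d_r^1$. We may thus assume that $W$ is row-stochastic.

Measure the disagreement by
$$E(t)=\min_{z\in\mathbb R}\ \max_i\ \max\Big\{\sup_{t-h^*\le s\le t}|q_i(s)-z|,\ |\xi_i(t)-z|,\ |\eta_i(t)|\Big\}.$$

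**Lemma 2.** *Suppose there is $N>0$ such that $E(N)\le E(0)/2$ for all solutions of (9) with $d=0$ and all measurable $\theta_{ij}$ satisfying (4). Then the network synchronizes.*

*Proof.* Here $C$ may depend on the network and on $N$. The hypothesis is invariant under time shifts, and $E$ is a seminorm. Linearity and Gronwall's inequality give
$$E(t+N)\le\tfrac12E(t)+C\sup_{[t,t+N]}|d|.$$
At intermediate times, the same bound holds with $C$ in place of $\frac12$. Since $d$ is bounded, so are $E$, $\eta_i$ and $\dot\eta_i$. Assumption 1 gives $e_i\to0$. Hence $d\to0$ and $E\to0$. ∎

### 4.2 Nonnegative impulse responses

The next result extends the real-root condition of [2] by the usual contraction argument for consensus [3, 4].

**Proposition 1.** *If the gains of each agent satisfy (7), the network synchronizes for every $h^*$ and all weights. The gains may differ between agents.*

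*Proof.* If $k^2\ge4\lambda$, then $g$ is a convolution of positive exponentials. Otherwise $k\ge2$, and with $\omega^2=\lambda-k^2/4$,
$$g(t)=\frac\lambda\omega e^{-t}\int_0^te^{-(k/2-1)s}\sin\omega s\,ds\ge0.$$
Thus every agent's impulse response $g_i$ is nonnegative.

Let $d=0$. Call an interval $I$ *valid at $t$* if it contains all $q_i(s)$ for $t-h^*\le s\le t$, and each state $(q_i,\eta_i,\xi_i)(t)$ is the response to some $I$-valued input on $(-\infty,t]$. Let $V(t)$ be the infimum of the lengths of valid intervals. Each subsystem is stable and controllable, so $cE\le V\le CE$.

Suppose $[0,1]$ is valid at $0$, and extend $y_i$ to the past by the corresponding input. Since $g_i\ge0$ and $\int g_i=1$, Picard iteration shows that all $q_i$ and $y_i$ stay in $[0,1]$.

By symmetry, assume that the root's input is at least $1/2$ on half of $[-1,0]$. Fix $N>n(h^*+1)$. The function $g_r$ has finitely many zeros in $[0,N+1]$, so $q_r$ has a positive lower bound on $[0,N]$, independent of the solution.

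If $q_j\ge\epsilon'$ on $[t,N]$, then $q_i\ge\epsilon'w_{ij}\int_0^1g_i$ on $[t+h^*+1,N]$. Following a spanning tree, we obtain a uniform $\epsilon>0$ with $q_i,y_i\ge\epsilon$ on $[n(h^*+1),N]$ for all $i$.

Replacing $y_i$ by $\max(y_i,\epsilon)$ changes the state at $N$ by at most $C\epsilon e^{-\alpha(N-n(h^*+1))}$. For $N$ large, an additional input on $[N-1,N]$ of size at most $\epsilon/4$ undoes this change. Thus $[3\epsilon/4,1+\epsilon/4]$ is valid at $N$, and $V(N)\le(1-\epsilon/2)V(0)$. Iterate and apply Lemma 2. ∎

### 4.3 Strictly string stable filters

When $g$ changes sign, the following gradient estimate replaces the maximum principle.

**Lemma 3.** *Let $G$ be strictly string stable, $W$ row-stochastic, and $\Lambda\ge1$. On $(-\infty,t_1]$, suppose that the components of $u$ belong to $\mathcal K(b)$, that $\sup_{i,t}u_i\le e^\Lambda\inf_{i,t}u_i$, and that*
$$|u-GWu|\le C_1h\,GWu.$$
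*If $h$ is small, then on this half-line*
$$|(GWu)'|\le C\sqrt h\,\log(\Lambda/h)\,GWu.$$
*The constant $C$ and the threshold for $h$ depend only on $G$ and $C_1$.*

*Proof.* Extend $u$ by its value at $t_1$, and put $z=u-GWu$. By (1) and the hypothesis at $t_1$, we have $|z|\le CWu$ after $t_1$. Set
$$U_m=G^mW^mu,\qquad I_m=(-\infty,t_1+m\sqrt h].$$
Since $U_m-U_{m+1}=G^mW^mz$, on $I_{2m}$ we have
$$|U_m-U_{m+1}|\le C_1h\,|g^{*m}|*(GW^{m+1}u)+C\,W^{m+1}u\int_0^{2m\sqrt h}|g^{*m}|.$$
By (2), the first term is at most $ChU_{m+1}$. Since $|g(s)|\le Cs^2$, the integral is at most $C^m(2m\sqrt h)^{3m}/(3m)!\le(Ch^{3/2})^m$. By (1), the second term is therefore also at most $ChU_{m+1}$.

Fix a component and let $\Psi_m=\log(U_m)_i$. Summing these estimates gives
$$|\Psi_m-\Psi_{2m}|\le Chm\quad\text{on }I_{2m}.\tag{10}$$
Let $L_m=\sup_{I_m}|\Psi_m'|$. For $t\in I_m$, take $s=\pm m\sqrt h$ with the sign of $\Psi_m'(t)$. By (3) and (10),
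$$|\Psi_m'(t)|\,m\sqrt h-Chm\le\Psi_m(t+s)-\Psi_m(t)\le L_{2m}\,m\sqrt h+Chm.$$
Hence $L_m\le L_{2m}+C\sqrt h$.

By (2), the oscillation of $\Psi_m$ is at most $\Lambda+C$. The left inequality above therefore gives $L_m\le C\sqrt h$ once $m\ge\Lambda/h$. Summing over dyadic $m$ bounds $L_1$ as claimed. ∎

**Proposition 2.** *Suppose that $n\ge2$ agents have common gains satisfying (8), and that all link weights are at least $w$. The network synchronizes if*
$$h^*\le\frac{c}{\log^2\big(n\log(4/w)\big)}.\tag{11}$$

*Proof.* Write $h=h^*$, and set
$$\epsilon=(w/4)^n,\qquad N=\lceil(h\epsilon)^{-2}\rceil,\qquad\delta=N^{-2}.$$
Take $d=0$ and $E(0)\le1$, with the minimum defining $E(0)$ attained at zero. For $t<0$, redefine $q(t)=q(0)$ and $\theta_{ij}(t)=t$, and compute $y$ from these functions. Then $q=Gy+\varphi$ on $\mathbb R$, where the transient satisfies $|\varphi|+|\dot\varphi|\le Ce^{-\alpha t^+}$.

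Define two envelopes by $\underline c=-1/h$ and $\overline c=1/h$ for $t\le0$, and afterwards by
$$\dot{\underline c}=h\big(\min_iq_i-\underline c\big)^+,\qquad\dot{\overline c}=-h\big(\overline c-\max_iq_i\big)^+.$$
We claim that, for $j=0,\dots,N$, all components of
$$u^+=q-\underline c+j\delta,\qquad u^-=\overline c-q+j\delta$$
belong to $\mathcal K(b)$ on $(-\infty,j]$.

This is clear for $j=0$. Assume it for $j-1$. The new functions belong to $\mathcal K(b)$ and exceed $\delta$ on $(-\infty,j-1]$. Let $t_1\le j$ be the largest time up to which they belong to $\mathcal K(b)$. Their logarithmic derivatives at $0^+$ are $O(h)$, so $t_1>0$. Up to time $t_1$,
$$\delta e^{-b}\le u_i^\pm\le u_i^++u_i^-\le2/h+2.$$
The ratio hypothesis of Lemma 3 thus holds with $\Lambda=C\log(1/(h\epsilon))$.

Consider $u=u^+$; the other case is symmetric. We have
$$z:=u-GWu=\varphi+G(y-Wq)-(\underline c-G\underline c).$$
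Up to time $t_1$, every component satisfies
$$u_i\ge\frac{e^{-bt^+}}{2h},\qquad|\dot q_i|\le(b+h)u_i,\qquad0\le\dot{\underline c}\le hu_i.$$
These inequalities control the three terms of $z$, in order. In particular, the second gives $|y-Wq|\le Ch\,Wu$. Convolving with $|g|+|g'|$, and using $b<\alpha$ and (1), we obtain
$$|z|+|\dot z|\le Ch\,Wu\le C_1h\,GWu.\tag{12}$$
Lemma 3 now yields $|\dot u|\le C\sqrt h\log(\Lambda/h)\,u$. Under (11), with $c$ small, this is at most $bu/2$. Since $\dot u$ is continuous for $t>0$, we must have $t_1=j$. The claim follows.

Now take $j=N$. By (12) and (1), $u^\pm\ge\frac14Wu^\pm$. Following paths from the root gives $\min_iu_i^\pm\ge\epsilon u_r^\pm$. The gap $\rho=\overline c-\underline c$ therefore satisfies
$$\dot\rho\le-h(\epsilon\rho-2N\delta),\qquad\rho(N/2)\le\frac2he^{-h\epsilon N/2}+\frac{2N\delta}{\epsilon}\le3h^2.$$
During $[N/2,N]$, all $q_i$ thus lie in one interval of length $5h^2$. Before that time, $|q_i|\le2/h$. Stability of each subsystem gives
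$$E(N)\le Ch^2+Ch^{-1}e^{-\alpha N/2}\le\tfrac12,$$
and Lemma 2 applies. ∎

### 4.4 Construction of diverging networks

Let $G$ be a strictly string stable filter. Suppose there are $-\bar\sigma<\sigma_*<0$ and $\omega_*$ such that
$$\begin{gathered}G\text{ has no poles in }\operatorname{Re}s\ge-\bar\sigma,\qquad G>0\text{ on }[-\bar\sigma,0],\\ |G(\sigma_*+\mathrm i\omega_*)|>G(\sigma_*).\end{gathered}\tag{13}$$

We follow a signal along a chain of agents, denoting time by $x$ and removing the mean lag. Put
$$\gamma(s)=g(s+\bar t),\qquad\Gamma u=\gamma*u,\qquad S_yu=u(\cdot+y).$$
The kernel $\gamma$ has mass $1$, mean $0$ and second moment $2D$.

A *step* is an operator $P_\theta u=(\Gamma u)\circ\theta$, where $\theta$ is an increasing homeomorphism of $\mathbb R$ whose displacement $\theta(x)-x$ is at most $h$ in absolute value. Up to a shift, a step is one agent followed by a delay in $[0,2h]$.

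For small $a>0$, consider the front $f(x)=1/(1+e^{ax})$. For $1\le j\le4$, we have $|f^{(j)}(x-s)|\le Ca^{j-1}e^{a|s|}|f'(x)|$. Taylor expansion gives
$$\Gamma f=f+Df''+O(a^2|f'|),\qquad(\Gamma f)'=f'+Df'''+O(a^3|f'|).$$
Thus $\Gamma f$ is strictly decreasing, and $\theta_0=(\Gamma f)^{-1}\circ f$ satisfies $P_{\theta_0}f=f$. Expanding this identity and its derivative, with $f''/f'=-a\tanh(ax/2)$, gives
$$\begin{aligned}\theta_0(x)-x&=Da\tanh(ax/2)+O(a^2),\\ \theta_0'(x)&=1+\tfrac12Da^2\operatorname{sech}^2(ax/2)+O(a^3).\end{aligned}\tag{14}$$

For bounded $u$ and continuous $v$ of bounded variation, define
$$B(v,u)=\int u(x)\,d[(\Gamma v)(-x)]=\int(\Gamma u)(x)\,d[v(-x)].$$
Let $\theta^\dagger(x)=-\theta^{-1}(-x)$. A change of variables gives
$$B(P_\theta v,u)=B(v,P_{\theta^\dagger}u),\qquad B(S_yv,u)=B(v,S_yu).\tag{15}$$
The functional $\pi(u)=B(f,u)$ is integration against a probability density bounded by $Cae^{-a|x|}$. By (15), it is invariant under $P_{\theta_0^\dagger}$.

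The first of the next two lemmas produces an overshoot. The second restores the shape of the signal while retaining that overshoot. They are proved in Appendices B and C.

**Lemma 4.** *For every small $h$, there are $a\in[ch,Ch]$ and an integer $R\in[h^{-13},e^{C/\sqrt h}]$ with the following properties. The operator $P_{\theta_0}$ is a step. Moreover, some product $A$ of at most $3R$ steps, and of shifts of total length at most $7R$, satisfies*
$$\pi(Af)=-\delta,\qquad\delta\ge e^{-R}.$$

Let $X_M$ be the space of bounded measurable functions with $u(x+M)=-u(x)$, with the supremum norm.

**Lemma 5.** *Let $a$ be small, let $P_{\theta_0}$ be a step, and let $M\ge a^{-2}$. There are a step $K$ with $M$-periodic displacement and a smooth $f_M\in X_M$ such that $\|f_M\|\le1$, $|f_M-(2f-1)|\le2e^{-aM/8}$ on $[-M/2,M/2]$, and*
$$\|K^ju+\pi(S_{M/2}u)f_M\|\le Ce^{-aM/16}\|u\|\tag{16}$$
*for all $u\in X_M$ and $M^2/4\le j\le M^2$.*

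**Proposition 3.** *Suppose that the common gains violate (7). For every small $h$, some strongly connected network of at most $e^{C/\sqrt h}$ double integrators, with $h^*\le3h$, has a solution with unbounded velocities. Its weights are $1$ or $1/2$, and all packets arrive in order. If (8) holds, the network is a directed ring.*

*Proof.* Use the control $\mathsf u_i=\dot v_{r_i}-e_i$, with $e_i(0)=0$ and exact velocity estimates. Then (9) holds with $d=0$.

Since (7) fails, $G$ has nonreal poles $-k/2\pm\mathrm i\omega_*$, with $k/2<1$. It is positive and bounded on $[-k/2,0]$. Hence (13) holds for $\sigma_*$ close to $-k/2$. Assume first that (8) holds.

*Step 1: amplification.* Take $a$, $R$ and $A$ from Lemma 4, and let $M\in[R^2,2R^2]$. Keep the displacement of each step of $A$ on $[-M/4,M/4]$, and make it $M$-periodic by linear interpolation. Call the resulting product $A_M$.

In the norm $\sup_xe^{-a|x|/2}|u(x)|$, the steps and $\pi$ have norm at most $C$, and $S_y$ has norm at most $e^{a|y|/2}$. Modifying one step changes its output, in this norm, by at most $Ce^{-aM/8}\sup|u|$. Telescoping and $A1=1$ show that $\ell(u):=-\pi(A_Mu)$ satisfies
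$$\ell(f_M)=1+2\delta+O(C^Re^{-aM/8}),\qquad\|\ell\|\le C^R.$$
Since $aM\ge cR^{2-1/13}$, Lemma 5 gives, on $X_M$,
$$\begin{gathered}\mathcal L:=K^{R^4}S_{-M/2}A_M=\ell(\cdot)f_M+\mathcal E,\\ \|\mathcal E\|<e^{-R^{3/2}},\qquad\ell(f_M)\ge1+e^{-R}.\end{gathered}\tag{17}$$

*Step 2: realization by links.* Each step equals $S_{\bar t+h}L$, where
$$Lu=(Gu)\circ\vartheta,\qquad\vartheta(x)=\theta(x-\bar t-h)+\bar t,\qquad0\le x-\vartheta(x)\le2h.$$
Conjugation by a shift preserves this form of $L$. Thus $\mathcal L=S_YL_n\cdots L_1$, with
$$R^4\le n\le2R^4,\qquad Y=n(\bar t+h)+Y_A-M/2,\qquad|Y_A|\le7R.$$
Neither $n$ nor $Y_A$ depends on $M$. As $M$ ranges over $[R^2,2R^2]$, the ratio $Y/M$ covers an interval of length at least $cR^2$. Choose $M$ so that this ratio is an even integer. Then $S_Y$ is the identity on $X_M$.

Choose $T\le h$ dividing $M$. On link $i$, deliver the packet sent at $lT$ at time $\vartheta_i^{-1}(lT)$. Packets then arrive in order with delay at most $2h$, so $h^*\le3h$.

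Sampling replaces $\vartheta_i$ by $T\lfloor\vartheta_i/T\rfloor$. This changes $L_i$ by $O(T)$ in norm, because $\|(Gu)'\|\le C\|u\|$. For $T$ small, (17) therefore holds for the sampled product, which we now denote by $\mathcal L$. Its range lies in the finite-dimensional space $X_{M,T}\subset X_M$ of functions constant on the sampling intervals.

*Step 3: closing the ring.* For $0\le\nu\le1$, (17) gives
$$\ell\big((I-\nu\mathcal E)^{-1}f_M\big)>1.$$
Hence $\ell(\cdot)f_M+\nu\mathcal E$ has no nonzero fixed vector. On $X_{M,T}+\mathbb Rf_M$, the determinant of $I-\ell(\cdot)f_M-\nu\mathcal E$ therefore keeps the sign of $1-\ell(f_M)$. Consequently, $\det(I-\mathcal L)<0$ on $X_{M,T}$.

For $s\ge0$, let $D_s$ denote multiplication by $e^{sT\lfloor x/T\rfloor}$. The matrix of $D_s^{-1}L_n\cdots L_1D_s$ on $X_{M,T}$ is continuous in $s$. It tends to zero as $s\to\infty$, because $(Gu)(lT)$ depends only on earlier sampling intervals. By the intermediate value theorem, it has eigenvalue $1$ for some $s>0$.

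We obtain $u\ne0$ with $L_n\cdots L_1u=u$ and $u(t+M)=-e^{sM}u(t)$. The functions $q_i=GL_{i-1}\cdots L_1u$ solve (9) on the directed ring. They are nonzero and satisfy $q_i(t+M)=-e^{sM}q_i(t)$, so their derivatives are unbounded.

*Step 4: the remaining gains.* Suppose $\min_{\nu\ge0}Q(\nu)=0$, and put $\tilde G=G(1+G)/2$. On the imaginary axis,
$$|\tilde G|^2\le1-\tfrac14|1-G|^2.$$
For $\omega>0$, the phase lag of $G(\mathrm i\omega)$ lies in $(0,3\pi/2)$, so $G(\mathrm i\omega)\ne1$. Also $G'(0)\ne0$. Thus $\tilde G$ is strictly string stable. It satisfies (13) for the same reason as $G$.

Apply Steps 1–3 to $\tilde G$, realizing each node by two agents $i'$ and $i$. Both receive the packets of agent $i-1$ at the same instants. Agent $i$ also receives those of $i'$ without delay, and weights its two links equally. Sampling this extra link causes another $O(T)$ error, so the argument is unchanged.

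Finally, suppose that $Q$ takes a negative value. Then $|G(s)|=1$ somewhere in $\operatorname{Re}s>0$. By the open mapping theorem, $G(s)^n=1$ at some point of this half-plane, for some $n\ge2$. The delay-free ring with $n$ agents thus has an unstable system matrix $\mathsf A$. Its sampled version has transition matrix $I+T\mathsf A+O(T^2)$, and is unstable for every small $T$. ∎

### 4.5 Main result

**Theorem 1.** *Consider the scheme (5) with common gains $k,\lambda>0$, and let $h_n$ be the margin in Definition 2.*

1. *If (7) holds, then $h_n=\infty$ for every $n$.*
2. *If (7) fails, then $h_n\le C/\log^2n$ for all large $n$.*
3. *If (8) holds, then $h_n\ge c/\log^2n$ for all $n\ge2$.*

*In particular, $h_n=\Theta(1/\log^2n)$ when (8) holds and (7) fails.*

*Proof.* Item 1 is Proposition 1. For item 2, apply Proposition 3 with $h=C^2/\log^2n$. Item 3 follows from Proposition 2, since $n\log(4e^n)\le n^3$. ∎

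The condition in [1] implies $k>2$, so Proposition 1 contains the main theorem of that paper. The next statement shows that, for common gains, no further topology-independent improvement is possible.

**Corollary 1.** *Fix any $h>0$. Common gains synchronize all rooted networks under Assumptions 1 and 2, for all sampling periods and communication processes with $h^*\le h$, if and only if (7) holds.*

**Remark 1.** For $\lambda=1$, we have $Q(\nu)=\nu^2+(k^2-1)(\nu+1)$. The margin is infinite for $k\ge2$ and has order $1/\log^2n$ for $1<k<2$. For $k<1$, it vanishes for large $n$ by Step 4 above.

**Remark 2.** The constants in the two bounds are not matched. On the boundary $\min Q=0$, we prove only the upper bound. The sampling period in Proposition 3 is chosen after the network, and the divergence may be very slow.

## 5 Application to Euler–Lagrange Systems

Consider the Euler–Lagrange agents of [1, Section 5], with the adaptive controller of Slotine and Li [13]. The tracking error $e_i$ and the parameter error $\tilde\Theta_i$ satisfy
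$$M_i\dot e_i+C_ie_i+k_i^ee_i=Y_i\tilde\Theta_i,\qquad\dot{\tilde\Theta}_i=-\Pi_iY_i^\top e_i.$$
Here $M_i$, $C_i$ and $Y_i$ are the inertia, Coriolis and regressor matrices, $k_i^e>0$, and $\Pi_i$ is positive definite.

**Corollary 2.** *Theorem 1 remains true if the agents in Definition 2 are restricted to these systems.*

Indeed, this controller satisfies Assumption 1, as shown in [1], which gives items 1 and 3. The set $e_i=0$, $\tilde\Theta_i=0$ is invariant, so the solutions of Proposition 3 also occur in the Euler–Lagrange network.

## 6 Conclusion

We identified the common gains for which the scheme of [1] synchronizes networks of every size. This set does not depend on the blackout bound. For the remaining strictly string stable gains, networks of $n$ agents with weights at least $e^{-n}$ have a worst-case margin of order $1/\log^2n$. The leading constant, and the margin at a fixed sampling period, remain open.

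## Appendix A: Proof of Lemma 1

Let $H=\log G$ near zero. Strict string stability and the decay of $G$ at infinity give $\sigma_0>0$ such that, for $|\sigma|\le\sigma_0$,
$$H''(\sigma)\ge c,\qquad|G(\sigma+\mathrm i\omega)|\le\frac{G(\sigma)}{1+c\omega^2}.$$
The function $p(x)=e^{-\sigma x-mH(\sigma)}g^{*m}(x)$ has Fourier transform $(G(\sigma+\mathrm i\omega)/G(\sigma))^m$. Therefore
$$|p^{(j)}|\le Cm^{-(j+1)/2}\qquad(j=0,1,2,\ m\ge2).\tag{18}$$
Rescaling $\omega$ by $\sqrt m$ and applying dominated convergence gives, uniformly in $\sigma$,
$$\sqrt m\,p(-mH'(\sigma))\to(2\pi H''(\sigma))^{-1/2}.$$
The points $-mH'(\sigma)$ cover an interval $Z_m=\{|x-m\bar t|\le\rho m\}$ with $\rho>0$ fixed. For large $m$, it follows that on $Z_m$
$$g^{*m}>0,\qquad|(\log g^{*m})'|\le C,\qquad(\log g^{*m})''\ge-C/m.$$
Taking $\sigma=0$ also gives $g^{*m}\ge cm^{-1/2}$ for $|x-m\bar t|\le1$.

Outside $Z_m$, apply (18) with $\sigma=\pm\sigma_1$, where $\sigma_1>0$ is small compared with $\rho$. For $j\le2$,
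$$|\partial^jg^{*m}(x)|\le Ce^{-\sigma_1|x-m\bar t|+Cm\sigma_1^2}\le Ce^{-\sigma_1|x-m\bar t|/2}.$$
Let $b_0\le\sigma_1/4$, and put $V_j=\int_{Z_m}\partial^jg^{*m}(s)\,u(t-s)\,ds$. Then $V_0\ge cm^{-1/2}u(t-m\bar t)$. The integrals of $|\partial^jg^{*m}(s)|u(t-s)$ outside $Z_m$ are thus at most $Ce^{-cm}V_0$. This proves (2) and the bound $G^mu\ge C^{-m}u$.

Moreover, $|V_1|\le CV_0$, and the Cauchy–Schwarz inequality gives $V_2\ge V_1^2/V_0-CV_0/m$. This proves (3) for large $m$.

For the finitely many remaining $m$, including $m=1$, decrease $b_0$ until $|G^mu-u|\le u/2$. The claims then follow because $g^{*m}$ and its first two derivatives are bounded and decay exponentially. ∎

## Appendix B: Proof of Lemma 4

Write $\mathcal H(\sigma)=\log G(\sigma)+\bar t\sigma$, so that $\Gamma e^{\sigma x}=e^{\sigma x+\mathcal H(\sigma)}$. The variable $\tau$ will count steps. Put $\varepsilon=h^3$ and $x_1=h^{-12}$.

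*Step 1: an approximate Hamilton–Jacobi solution.* We choose a large integer $j_0$, then a large constant $C_0$, and finally take $h$ small. Set
$$J=\lceil C_0/\sqrt h\rceil,\qquad\sigma_j=\sigma_*(j/J)^2,\qquad\epsilon_j=\sigma_j-\sigma_{j+1},\qquad a=|\sigma_{j_0}|.$$
Then
$$\epsilon_j\le3|\sigma_j|/j,\qquad\epsilon_j^2\le9|\sigma_*|C_0^{-2}h|\sigma_j|,\qquad\epsilon_{j+1}\le2\epsilon_j.$$
Also $a\le|\sigma_*|j_0^2C_0^{-2}h$, so $P_{\theta_0}$ is a step by (14).

Let $\ell_j(\tau,x)=\sigma_jx+\mathcal H(\sigma_j)\tau$ and $y_j=x+\mathcal H'(\sigma_j)\tau$. Define the boxes
$$\Omega_j=\{|\tau|\le R_j,\ |y_j|\le\epsilon_jR_j\},\qquad R_j=C_2^{J-j}h^{-13}.$$
Since $|y_j-y_{j+1}|\le C\epsilon_j|\tau|$, a large constant $C_2$ places $2\Omega_{j+1}$ in the interior of $\Omega_j$.

Take an even smooth cutoff $\zeta$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
$$\phi=\ell_{j_0}+\sum_{j=j_0}^{J-1}\varphi_j,\qquad\varphi_j=(\ell_{j+1}-\ell_j)\,\zeta\Big(\frac\tau{R_j}\Big)\zeta\Big(\frac{y_j}{\epsilon_jR_j}\Big).$$
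Locally, $\phi$ equals either $\ell_J$ or $\ell_j+\varphi_j$ for a single $j$.

In the coordinates $(\tau,y_j)$, we have $\ell_{j+1}-\ell_j=-\epsilon_jy_j+O(\epsilon_j^2)\tau$. The partial derivatives of $\varphi_j$ in these coordinates are therefore $O(\epsilon_j^2)$ and $O(\epsilon_j)$, respectively. Its second derivatives are $O(1/R_j)$. Thus $\phi_x=\sigma_j+O(\epsilon_j)$, and $|\phi_x|\ge|\sigma_j|/2$ if $j_0$ is large. We obtain
$$\begin{gathered}a/2\le-\phi_x\le|\sigma_*|+C/J,\qquad|\nabla^2\phi|\le\varepsilon,\\ |\phi_\tau-\mathcal H(\phi_x)|\le CC_0^{-2}h|\phi_x|,\end{gathered}\tag{19}$$
with $C$ independent of $C_0$.

The function $\phi(0,\cdot)$ is odd and equals $\sigma_*x$ for $|x|\le x_1$. Choose an integer $R\in[R_{j_0},CR_{j_0}]$ such that $\phi=\ell_{j_0}$ for $|\tau|+|x|\ge R$. This $R$ has the required size.

*Step 2: exact steering.* For integers $-R\le\tau\le0$, set
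$$u_\tau(x)=f(x+3R)\exp\big[(\phi-\ell_{j_0})(\tau,x)+\varepsilon(R-|\tau|-|x|)^+\big].$$
Then $u_{-R}=S_{3R}f$, and
$$\log u_\tau=\phi-\mathcal H(-a)\tau-3aR+\varepsilon(R-|\tau|-|x|)^+-\log(1+e^{-a(x+3R)}).\tag{20}$$
Each $u_\tau$ decreases from $1$ to $0$, with logarithmic slope in $(-\bar\sigma,0)$.

Fix $x\ge-2R$, and write $\sigma=\phi_x(\tau,x)$. By (19) and (20),
$$(\log u_\tau)'(x-s)=\sigma+O(\varepsilon(1+|s|)).$$
Indeed, the last term of (20) has slope at most $\varepsilon$ unless $s\ge R/2$, and in that case its slope is at most $a\le\varepsilon s$. Hence
$$u_\tau(x-s)/u_\tau(x)=e^{-\sigma s}+O\big(\varepsilon(1+s^2)e^{\bar\sigma|s|}\big).$$
Integrating $u_\tau$ and $u_\tau'$ against $\gamma$ gives
$$\log\Gamma u_\tau=\log u_\tau+\mathcal H(\sigma)+O(\varepsilon),\qquad(\log\Gamma u_\tau)'=\sigma+O(\varepsilon).$$
Since $\mathcal H(-a)=O(a^2)$, for $C_0$ large and $h$ small we have
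$$|\log u_{\tau+1}-\log\Gamma u_\tau|\le C(C_0^{-2}h|\sigma|+a^2+\varepsilon)\le h|\sigma|/2.$$
For $x\ge-3R/2$, these estimates imply
$$\Gamma u_\tau(x+h)\le u_{\tau+1}(x)\le\Gamma u_\tau(x-h).$$
The same holds for $x<-3R/2$. There, by causality, the functions involved are translates of $\Gamma f$ and $f$, and $P_{\theta_0}$ is a step.

Thus $\Gamma u_\tau$ is strictly decreasing, and $(\Gamma u_\tau)^{-1}\circ u_{\tau+1}$ defines a step. We conclude that
$$u_0=P_{\theta_R}\cdots P_{\theta_1}S_{3R}f.\tag{21}$$

*Step 3: a change of sign.* Put
$$v=e^{(3a-\varepsilon)R}u_0,\qquad v_0=e^{\sigma_*x-\varepsilon|x|},\qquad Z=-v'*v,\qquad Z_0=-v_0'*v_0.$$
Let $m=\lfloor1/h\rfloor$. The function $\Phi(x)=e^{-\sigma_*x-m\mathcal H(\sigma_*)}\Gamma^mZ_0(x)$ satisfies
$$|\hat\Phi(\omega)|=|\sigma_*+\mathrm i\omega|\Big(\frac{2\varepsilon}{\varepsilon^2+\omega^2}\Big)^2\Big|\frac{G(\sigma_*+\mathrm i\omega)}{G(\sigma_*)}\Big|^m.$$
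By (13), $\|\Phi\|_1\ge|\hat\Phi(\omega_*)|\ge\int\Phi+4$ for small $h$. The negative part of $\Phi$ therefore has integral at least $2$.

On the other hand, $\int|\Phi|e^{\varepsilon|x|/2}\le C^m\varepsilon^{-2}$. The set $|x|>h^{-6}$ thus contributes at most $1$ to that integral. Hence some $|x_0|\le h^{-6}$ satisfies $\Phi(x_0)\le-h^6/2$, and
$$\Gamma^mZ_0(x_0)\le-e^{-Ch^{-6}}.\tag{22}$$

We now compare $Z$ with $Z_0$. On $|x|\le x_1$, the ratios $v/v_0$ and $v'/v_0'$ are $1+O(e^{-aR})$. Since $\phi(0,\cdot)$ is odd, (20) gives
$$v(x)v(-x)\le e^{-2\varepsilon\min(|x|,R)}\min(1,e^{-a(|x|-3R)}).$$
The integral of this function is at most $C/\varepsilon$, and its integral over $|x|\ge x_1/2$ is at most $e^{-\varepsilon x_1/2}$. Also $|v'(z-x)|\le Ce^{\bar\sigma|z|}v(-x)$. The last three bounds hold for $v_0$ as well.

Splitting the convolution at $|x|=x_1/2$, and treating $|z|\le x_1/2$ and $|z|>x_1/2$ separately, we get
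$$|Z(z)-Z_0(z)|\le e^{-\varepsilon x_1/3}e^{(\bar\sigma+\varepsilon)|z|}.$$
Since $\varepsilon x_1=h^{-9}$, it follows that $|\Gamma^m(Z-Z_0)(x_0)|\le e^{Ch^{-6}-h^{-9}/3}$. Together with (22), this yields
$$B(u_0,S_{x_0}\Gamma^{m-1}u_0)=e^{2(\varepsilon-3a)R}\,\Gamma^mZ(x_0)\le-e^{-R}.$$
By (15) and (21), the left side equals $\pi(Af)$ for
$$A=S_{3R}P_{\theta_1^\dagger}\cdots P_{\theta_R^\dagger}\,S_{x_0}\Gamma^{m-1}\,P_{\theta_R}\cdots P_{\theta_1}S_{3R}.\qquad∎$$

## Appendix C: Proof of Lemma 5

*Step 1: approximate eigenvectors.* Define $\theta$, with $M$-periodic displacement, by
$$\theta(x)=\theta_0(x),\qquad\theta(M/2+x)=M/2+\theta_0^\dagger(x)\qquad(|x|\le M/5).$$
In between, interpolate these two maps by a smooth partition of unity with derivative $O(1/M)$. Set $K=P_\theta$.

Let $y=a\operatorname{dist}(x,\frac M2\mathbb Z)$. By (14), for $|x|\le M/2$,
$$\begin{aligned}\theta(x)-x&=Da\operatorname{sgn}(x)\tanh(y/2)+O(a^2),\\ \log\theta'(x)&=\pm\tfrac12Da^2\operatorname{sech}^2(y/2)+O(a^3).\end{aligned}\tag{23}$$
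The sign is positive for $|x|\le M/4$ and negative otherwise.

On $[-M/2,M/2]$, let $f_M=2f-1$ for $|x|\le M/8$ and $f_M=-\operatorname{sgn}x$ for $|x|\ge M/6$, interpolating in the same way. Extend it to an element of $X_M$, and put $\pi_M(u)=-\pi(S_{M/2}u)$. The invariance of $f$ and $\pi$, together with the exponential tails of $f'$, $\pi$ and $\gamma$, gives
$$\|Kf_M-f_M\|+\|\pi_MK-\pi_M\|+|\pi_M(f_M)-1|\le Ce^{-aM/8}.\tag{24}$$

*Step 2: weighted estimates.* We conjugate by an exponential weight, as in Davies' method [12]. Let $0<\kappa\le1/100$. Define an even $M$-periodic function $\chi$ by $\chi(0)=0$ and $\chi'=\kappa a\min(1,\kappa y)$ on $[0,M/2]$. Then
$$|\chi'|\le\kappa a,\qquad|\chi''|\le\kappa^2a^2,\qquad\chi_*:=\chi(M/2)=\kappa aM/2-1.$$
All $L^2$ norms below are taken over one period.

For $\beta\in\{1/2,1\}$, Taylor expansion of the kernel gives, in operator norm,
$$e^{\beta\chi}\Gamma e^{-\beta\chi}=\Gamma+\beta\chi'\Gamma_1+O(\kappa^2a^2),$$
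where $\Gamma_1$ has kernel $s\gamma(s)$. The symbol of $\Gamma_1$ is $O(\min(|\omega|,1))$. Strict string stability and Parseval's identity give $\|\Gamma u\|_2^2\le\|u\|_2^2-c\|\Gamma_1u\|_2^2$. Absorbing the cross term, we obtain
$$\|e^{\beta\chi}\Gamma u\|_2\le(1+C\kappa^2a^2)\|e^{\beta\chi}u\|_2.\tag{25}$$

Define $N_0(u)=\|e^{\chi/2}u\|_2$ and $N_1(u)=\|e^\chi u'\|_2$. After a change of variables, composition with $\theta$ multiplies the integrands of $N_0^2$ and $N_1^2$ by
$$e^{-(\chi\circ\theta-\chi)}/\theta'\qquad\text{and}\qquad e^{-2(\chi\circ\theta-\chi)}\theta',\tag{26}$$
respectively. By (23),
$$\chi\circ\theta-\chi=Da^2\kappa\min(1,\kappa y)\tanh(y/2)+O(a^3).$$

Let $O_0$ and $O_1$ be the neighborhoods of radius $1/(\kappa a)$ of $0$ and $M/2$, modulo $M$. For small $\kappa$ and then small $a$, the first factor in (26) outside $O_1$, and the second outside $O_0$, are at most
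$$\exp\big(-c\,a^2\kappa^2\log(1/\kappa)\big).$$
To check this, consider three ranges.

- For $y\le\log(1/\kappa)$, the factor involving $\theta'$ suffices, since $\operatorname{sech}^2(y/2)\ge\kappa$.
- For $\log(1/\kappa)\le y\le1/\kappa$, the weight suffices, and the main term of $\log\theta'$ still has the favorable sign.
- For $y\ge1/\kappa$, the gain $ca^2\kappa$ from the weight dominates $|\log\theta'|\le Ca^2e^{-1/\kappa}+Ca^3$.

Fix $\kappa$ so small that this gain exceeds the loss in (25). Constants may now depend on $\kappa$. Since $aM\ge\sqrt M\ge1/a$, fixed powers of $M$ and $1/a$ are $e^{o(aM)}$ as $a\to0$.

*Step 3: contraction.* Let $u\in X_M$ be Lipschitz, with $u(M/2)=0$. The Cauchy–Schwarz inequality gives
$$|u(x)|\le\sqrt M\,e^{-\chi_*+\kappa a|x-M/2|}N_1(u).$$
Hence $|Ku|\le C\sqrt Me^{-\chi_*}N_1(u)$ on $O_1$. On $O_0$, we have $\chi\le1$, and $\|(Ku)'\|_2\le C\|u\|_2\le CN_0(u)$.

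Set $\tilde Ku=Ku+(Ku)(M/2)f_M$, which again vanishes at $M/2$. Using $N_1(f_M)\le C$ and $N_0(f_M)\le\sqrt Me^{\chi_*/2}$, we find
$$\begin{aligned}N_0(\tilde Ku)&\le(1-ca^2)N_0(u)+e^{-\chi_*/3}N_1(u),\\ N_1(\tilde Ku)&\le(1-ca^2)N_1(u)+CN_0(u).\end{aligned}$$
Therefore $\tilde K$ contracts $N_1+a^{-3}N_0$ by the factor $1-ca^2/2$.

*Step 4: conclusion.* Let $u\in X_M$ with $\|u\|\le1$. Then $\tilde Ku$ is bounded, has Lipschitz constant at most $C$, and vanishes at $M/2$. Put $c_i=-(K\tilde K^{i-1}u)(M/2)$. By Step 3,
$$\|\tilde K^ju\|\le e^{\kappa aM-ca^2j},\qquad\sum_i|c_i|\le e^{\kappa aM},$$
and by induction,
$$K^ju=\tilde K^ju+\sum_{i=1}^jc_iK^{j-i}f_M.\tag{27}$$

Let $\Xi=\max_{j\le M^2}\|K^j\|$. By (24), $\|K^jf_M-f_M\|\le CM^2\Xi e^{-aM/8}$ for $j\le M^2$. Substitution in (27) gives $\Xi\le2e^{\kappa aM}+\Xi/2$, so $\Xi\le4e^{\kappa aM}$.

For $M^2/4\le j\le M^2$, equation (27) now reads
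$$K^ju=\Big(\sum_{i\le j}c_i\Big)f_M+O(e^{-aM/16}).$$
Applying $\pi_M$ and using (24) again gives $\sum_{i\le j}c_i=\pi_M(u)+O(e^{-aM/16})$. This is (16). ∎
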